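# How Many Condition Numbers Can an Accelerated Gradient Scheme Be Tuned To?

Claude

*Autonomous unpublished manuscript*

## Abstract

The right amount of momentum depends on the condition number, which is seldom known and may improve near the optimum. We ask how many condition numbers a scheme can be tuned to at once if it is not allowed to adapt. We show that a linear scheme whose coefficients repeat with period $N$ can be tuned to any $2N$ condition numbers, but never to $2N+1$ well separated ones, however much memory it has. This follows from a description, up to constant factors, of how the rate on quadratics can depend on the strong convexity parameter. If we know only that the condition number is at most $\kappa$, the best such scheme loses a factor of order $\kappa^{1/(8N)}(\log\kappa)^{-1/(4N)}$ against optimal tuning. For constant coefficients, averaging two momentum vectors attains the exponent $1/8$ on all smooth strongly convex functions.

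## 1 Introduction

Nesterov's accelerated scheme [7, 8] converges at the optimal linear rate when its momentum is matched to the condition number. O'Donoghue and Candès [9] examined what happens otherwise. On a quadratic each eigenvalue has its own critical momentum. With less, the corresponding mode creeps, and with more it oscillates. They also observed that the momentum that is right for the global condition number becomes too large once the iterates reach a better conditioned region. Their remedy is to watch the iterates and restart.

One may suspect that the conflict arises only because the scheme has a single momentum parameter. A scheme with many momentum vectors, or with an arbitrary filter of past gradients, might be close to critically damped at every curvature, and would then need no restarts. We show that this is impossible, and we determine what is possible instead. Each gradient evaluation in the period of a scheme buys exactly two condition numbers.

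The closest lower bound is due to Arjevani and Shamir [1]. They show that a scheme designed without the strong convexity parameter cannot have complexity $O(\kappa^{a}\log(1/\epsilon))$ for all $\kappa$ with $a<1$. That result concerns the limit $\kappa\to\infty$ and leaves open what can be done on a given set of condition numbers. For one known condition number, the best rate is a gain margin problem in the sense of Tannenbaum [11], and neither memory nor periodic coefficients improve on the heavy ball method [12, 13]. We borrow the transfer function and conformal mapping viewpoint of those papers, and find that the period does matter when several condition numbers are to be served.

Averaging momentum vectors was proposed by Lucas, Sun, Zemel and Grosse [6]. They observed numerically that the rate on quadratics interpolates between those of the separate momenta. Schemes that optimize over subspaces of the history, studied without knowledge of the condition number in [5], are adaptive and lie outside our class.

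**Setting.** We minimize a convex function $f:\mathbf R^n\to\mathbf R$ whose gradient is Lipschitz with a known constant, scaled to be $1$. As in [9], $\mu$ is a strong convexity parameter if

$$f(x)\ge f^\star+(\mu/2)\|x-x^\star\|^2 \tag{1}$$

for all $x$, and $1/\mu$ is then the condition number. The letters $c$ and $C$ denote positive constants that depend only on the period $N$ and may change from line to line. We write $\asymp$ for equality up to such constants.

## 2 Periodic schemes

A *scheme* generates query points $y^k$ and iterates $x^k$ by

$$y^k=y^0-\sum_{j<k}h_{kj}\nabla f(y^j),\qquad x^k=y^0-\sum_{j<k}h'_{kj}\nabla f(y^j), \tag{2}$$

where the real coefficients are chosen in advance. It has *period* $N$ if $h_{k+N,j+N}=h_{kj}$ and $h'_{k+N,j+N}=h'_{kj}$. Every constant momentum method started from rest has period $1$, whatever its number of buffers. Restarting every $N$ steps gives period $N$. We assume nothing about the size, sign or decay of the coefficients.

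On a quadratic the eigenvectors decouple. Let $x^k(\lambda)$ be the iterates for $f(x)=\lambda x^2/2$ and $y^0=1$. The *rate* of the scheme is the nondecreasing function

$$r(\mu)=\inf_{\mu\le\lambda\le1}\ \liminf_{k\to\infty}\ -\frac1k\log|x^k(\lambda)|.$$

A scheme tuned to $\mu\le1/2$ has $r(\mu)\asymp\sqrt\mu$. We call $\sqrt\mu/r(\mu)$ the *loss* at $\mu$, and take it to be infinite if $r(\mu)\le0$.

### 2.1 Robustness to the strong convexity parameter

For Nesterov's scheme with constant momentum $1-b$, the roots computed in [9, §4.3] give

$$r(\mu)\asymp\min\{b,\mu/b\}+\mu,\qquad \mu\le1/2. \tag{3}$$

The two branches of the minimum are the under-damped and over-damped regimes. The loss is bounded near $\mu=b^2$ and near $\mu=1$, and grows away from these two values.

For $0<b_1\le\dots\le b_{2N}\le1$ define the *profile*

$$R_b(\mu)=\max_{1\le j<2N}\min\{b_j,\mu/b_j\}+b_{2N}\log\left(1+\mu/b_{2N}^2\right).$$

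It is nondecreasing, is at most $2\sqrt\mu$, and is of order $\sqrt\mu$ at the $2N$ points $\mu=b_j^2$. Our main result is that these profiles describe everything a periodic scheme can do.

**Theorem 1.** *(i) For every scheme of period $N$ there is a $b$ such that $r(\mu)\le CR_b(\mu)$ for all $0<\mu\le1/2$.*

*(ii) For every $b$ there is a scheme of period $N$ such that $r(\mu)\ge cR_b(\mu)$ for all $0<\mu\le1$.*

Part (i) uses only quadratics, so it limits any guarantee for a larger class of functions. Its constant does not depend on the memory of the scheme.

## 3 Tuning to several condition numbers

### 3.1 Two momenta

For $N=1$ a small change to Nesterov's scheme lets us place both tuned values freely. It is the aggregated momentum of [6], with the gradient taken at the extrapolated point.

> **Algorithm 1** (two momenta)
>
> **Require:** $x^0$, $u^0=v^0=0$, $0<b_1\le b_2\le1$, and $\beta_i=1-b_i$.
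>
> **For** $k=0,1,\dots$
> 1. $y^k=x^k+(\beta_1u^k+\beta_2v^k)/2$ and $g^k=\nabla f(y^k)$
> 2. $x^{k+1}=y^k-g^k$
> 3. $u^{k+1}=\beta_1u^k-g^k$ and $v^{k+1}=\beta_2v^k-g^k$

This scheme gets the better of the rates of its two momenta, and not only on quadratics. Let $E_k=f(x^k)-f^\star+(\|u^k\|^2+\|v^k\|^2)/4$.

**Theorem 2.** *The sequence $E_k$ is nonincreasing. If (1) holds on the set $\{f-f^\star\le E_j\}$, then for all $k\ge j$,*

$$E_k\le2e^{-c\tau(k-j)}E_j,\qquad \tau=\max_{i=1,2}\min\{b_i,\mu/b_i\},$$

*where $c$ is an absolute constant.*

### 3.2 A chain of oscillators

For general $N$ we couple $2N$ vectors in a chain, as in a ladder network, with damping that increases along the chain. Dividing $b$ by $16$ changes $R_b$ by a bounded factor, so we may assume $b_{2N}\le1/16$. The small constant $\alpha=\alpha(N)\in(0,1]$ is fixed in §4.5.

> **Algorithm 2** (chain)
>
> **Require:** $\xi_0=y^0$ and $\xi_1=\dots=\xi_{2N-1}=0$. Put $b_0=0$, $\sigma=b_{2N}$, $m=\lceil1/\sigma\rceil$, and $\xi_{-1}=\xi_{2N}=0$ throughout.
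>
> **In each pass:**
> 1. Set $y=\xi_0-\xi_2$ and $g_1=\nabla f(y)$. For $j=3,5,\dots,2N-1$ set $g_j=\nabla f(y+\xi_{j-1}-\xi_{j+1})-g_1$.
> 2. For odd $j$, replace $\xi_j$ by $(1-b_j)\xi_j-g_j/256$. For $j=2N-1$ also subtract $\alpha\sigma\sum_{l=1}^m(\xi_j-\xi_j^{[l]})/l$. Here $\xi_j$ is the value at the start of this pass, and $\xi_j^{[l]}$ is the value $l$ passes before that (zero before the first pass).
> 3. For even $j$, replace $\xi_j$ by $(1-b_j)\xi_j+\xi_{j+1}-\xi_{j-1}$, using the new odd values.

The iterate is the current $\xi_0$. A pass uses $N$ gradients and the same linear operations every time. If all gradients vanish, every query point and iterate equals $y^0$. So this is a scheme of period $N$.

## 4 Analysis

We prove Theorem 1(i) in §§4.1–4.4, Theorem 1(ii) in §4.5, and Theorem 2 in §4.6.

The idea for part (i) is as follows. A scheme has a characteristic function $\chi(s,\nu)$, where $s$ is the exponent of a mode and $\nu$ is essentially the curvature. Give $s$ weight one and $\nu$ weight two. At a scale where terms of a single weighted degree dominate, the zeros of $\chi$ are nearly symmetric under $s\mapsto-s$, so some mode is poorly damped. The dominant degree can change only $2N-1$ times. One more good scale occurs where the expansion of $\chi$ ceases to be useful.

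### 4.1 The characteristic function

Take $f(x)=\lambda x^2/2$ and $y^0=1$, and group the query points into blocks of length $N$. By periodicity, their generating function $Y(\zeta)$ satisfies $(I+\lambda H(\zeta))Y=\mathbf 1/(1-\zeta)$. Here $H$ is an $N\times N$ matrix of real formal power series, and $H(0)$ is strictly lower triangular. Hence, for some vector $a(\zeta)$ of power series,

$$Z(\zeta,\lambda):=(1-\zeta)\sum_{p\ge0}x^{pN}(\lambda)\zeta^p=1-\lambda\,a^T(I+\lambda H)^{-1}\mathbf 1 .$$

This is a ratio of polynomials in $\lambda$ of degree at most $N$. Its denominator $D=\det(I+\lambda H)$ satisfies $D(0,\lambda)=1$.

Write $Z=A/B$ in lowest terms over the field $\mathbf R((\zeta))$ of formal Laurent series, normalized by $B(\zeta,1)=1$. Since $B$ divides $D$, Gauss's lemma shows that a multiple of $B$ is a factor of $D$ in $\mathbf R[[\zeta]][\lambda]$. At $\zeta=0$ that factor divides $1$, so it is a nonzero constant. Thus $B$ has power series coefficients and $B(0,\lambda)=1$.

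**Lemma 3.** *Let $\mu<1$ and $r(\mu)>0$. The coefficients of $B$ are holomorphic in the disc $\Delta=\{|\zeta|<e^{Nr(\mu)}\}$, $B$ has no zero in $\Delta\times[\mu,1]$, and $B(1,0)=0$.*

*Proof.* For $\lambda\in[\mu,1]$ the function $Z(\cdot,\lambda)$ is holomorphic in $\Delta$ and vanishes at $\zeta=1$. Let $\mathcal M\subset\mathbf R((\zeta))$ be the subfield of functions meromorphic in $\Delta$.

Choose $2N+1$ distinct points $\lambda_i\in[\mu,1]$. The linear equations $\tilde A(\lambda_i)=Z(\cdot,\lambda_i)\tilde B(\lambda_i)$ have a nonzero solution in polynomials $\tilde A,\tilde B$ of degree at most $N$ over $\mathcal M$. The polynomial $\tilde AB-A\tilde B$ has degree at most $2N$ and $2N+1$ roots, so $Z=\tilde A/\tilde B$. Coprimality is preserved by field extension. Therefore $A,B\in\mathcal M[\lambda]$, and $PA+QB=1$ for some $P,Q\in\mathcal M[\lambda]$.

Fix $\zeta_0\in\Delta$. Choose the integer $e\ge0$ so that the coefficients of $\hat B=(\zeta-\zeta_0)^eB$ are holomorphic at $\zeta_0$ and do not all vanish there. On a small punctured disc about $\zeta_0$, the identity $(PZ+Q)B=1$ shows that $\hat B\ne0$ for every $\lambda\in[\mu,1]$.

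Suppose that $\hat B(\zeta_0,\lambda_0)=0$ with $\lambda_0\in[\mu,1]$. By Hurwitz's theorem, $\hat B(\cdot,\lambda)$ has a zero in that disc for all nearby $\lambda\in[\mu,1]$, and this zero must be $\zeta_0$. Then the nonzero polynomial $\hat B(\zeta_0,\cdot)$ has infinitely many roots, which is impossible. So $\hat B(\zeta_0,\cdot)$ has no zero in $[\mu,1]$, and taking $\lambda=1$ gives $e=0$.

Finally, $A=ZB$ has holomorphic coefficients, by interpolation in $\lambda$. Also $A(1,\lambda)=0$ on $[\mu,1]$, and hence for all $\lambda$. Since $Z(\zeta,0)=1$, we get $B(1,0)=A(1,0)=0$. ∎

We may assume that $r(1/2)>0$, since otherwise there is nothing to prove. Put $\zeta=e^{-s}$ and $\lambda=\nu/(1+\nu)$, and define

$$\rho(\nu)=Nr\Big(\frac{\nu}{1+\nu}\Big),\qquad \chi(s,\nu)=(1+\nu)^NB\Big(e^{-s},\frac{\nu}{1+\nu}\Big)=\prod_{i=1}^N(\nu+T_i(s)).$$

The polynomial $\chi(s,\cdot)$ is monic, and the numbers $-T_i(s)$ are its roots. Every $T_i$ equals $1$ at $\zeta=0$, and $\chi(0,0)=0$. If $\rho(\nu)>0$, Lemma 3 says that

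$$\nu+T_i(s)\notin(-\infty,0]\qquad\text{for }\operatorname{Re}s>-\rho(\nu). \tag{4}$$

For $\mu\le1/2$ the corresponding $\nu$ lies in $[\mu,2\mu]$. It therefore suffices to prove $\rho(\nu)\le CR_b(\nu)$ for $0<\nu\le1$.

### 4.2 Bounds on the roots

Suppose that $\rho(\nu)>0$. Using principal branches, set

$$W_\nu=\prod_i(\nu+T_i)^{1/(2N)},\qquad S_\nu=\sum_i(\nu+T_i)^{-1/2}.$$

These are symmetric in the roots. By (4) they are holomorphic for $|\zeta|<e^{\rho(\nu)}$ and have positive real part. They are real for real $s$, and $\chi=W_\nu^{2N}$.

If $w$ has positive real part on $\operatorname{Re}s>0$ and is real on the real axis, the Schwarz–Pick lemma gives

$$|w(s)|\le w(x)\frac{(|s|+x)^2}{x\operatorname{Re}s},\qquad w(x')\ge\frac{x'}{x}w(x)\qquad(0<x'\le x). \tag{5}$$

We also use the equivalence of norms on polynomials of degree at most $N$. In particular, the maximum modulus of such a polynomial on $|\nu|\le\nu_0$ is at most $C$ times its maximum modulus on $[\nu_0,2\nu_0]$.

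**Lemma 4.** *(a) $\rho(\nu)\le C\sqrt\nu$ for $\nu\le1$.*

*(b) Let $\gamma=1/(144N^2)$. If $0<x\le1$ and $\rho(\gamma x^2)>0$, then $|T_i(x)|\ge2\gamma x^2$ for all $i$.*

*Proof.* (a) For $\nu\in[1,2]$, Harnack's inequality for $W_\nu$ in the disc $|\zeta|<e^{\rho(1)}$ places $\chi(0,\nu)/(1+\nu)^N$ between $\tanh^{2N}(\rho(1)/2)$ and its reciprocal. If $\rho(1)$ were large, the polynomial $\chi(0,\nu)-(1+\nu)^N$ would be small on $[1,2]$, and so at $\nu=0$, where it equals $-1$. Hence $\rho(1)\le C$.

Next let $\rho(\nu)>0$. Some $T_i(0)$ is zero, and $S_\nu\le N$ at $\zeta=0$. Harnack's inequality gives $\nu^{-1/2}\le S_\nu(0)\le N\coth(\rho(\nu)/2)$. The two bounds together give (a).

(b) Suppose that $|T_i(x)|<2\gamma x^2$, and take $\nu=4\gamma x^2$. Then

$$S_\nu(x)\ge\operatorname{Re}(\nu+T_i(x))^{-1/2}>\tfrac12\nu^{-1/2}=3N/x.$$

But Harnack's inequality in the unit disc gives $S_\nu(x)\le N\coth(x/2)\le3N/x$. ∎

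### 4.3 The largest scale

Define

$$\sigma^\star=\sup\Big\{\frac{\rho(\nu)}{\log(e+\nu/\rho(\nu)^2)}:\ 0<\nu\le1,\ \rho(\nu)>0\Big\}.$$

Considering separately the cases $\rho(\nu)\le\sigma^\star$ and $\rho(\nu)>\sigma^\star$, we get

$$\rho(\nu)\le\sigma^\star\log\big(e+\nu/(\sigma^\star)^2\big),\qquad 0<\nu\le1. \tag{6}$$

Choose $\nu_*$ at which the quotient is at least $\sigma^\star/2$. Write $\rho_*=\rho(\nu_*)$ and $\Lambda=\log(e+\nu_*/\rho_*^2)$, and set $\sigma=\eta\rho_*/\Lambda$. By Lemma 4(a), we can fix $\eta=\eta(N)\in(0,1/2]$ so that $\sigma^2\le\nu_*$. Then $\sigma\le1$ and $\sigma\asymp\sigma^\star$. This $\sigma$ will be $b_{2N}$.

**Lemma 5.** *There is a constant $x_0=x_0(N)\in(0,1)$ with the following property. If $\rho(x_0^2\sigma^2)>0$, then $M=|\chi(\sigma,0)|$ is positive, and the Taylor coefficients of*

$$F(z,t)=\chi(\sigma z,\sigma^2t)/M=\sum_{a\ge0}\sum_{l=0}^NF_{al}z^at^l$$

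*satisfy $|F_{al}|\le C$ and $\max_{1\le a+2l\le2N}|F_{al}|\ge c$.*

*Proof.* We require $x_0^2\le\gamma/2$, and fix $x_0$ at the end. By Lemma 4(b), $|T_i(\sigma)|\ge2\gamma\sigma^2$. Therefore

$$|\chi(\sigma,\nu)|\asymp M\quad(|\nu|\le\gamma\sigma^2),\qquad |\chi(\sigma,\nu)|\le CM(\nu_*/\sigma^2)^N\quad(|\nu|\le2\nu_*).$$

Apply (5) to $W_\nu$ with $x=\sigma$ and $\nu\in[\gamma\sigma^2/2,\gamma\sigma^2]$. By equivalence of norms, for all complex $|\nu|\le\sigma^2$,

$$|\chi(s,\nu)|\le CM(1+|s|/\sigma)^{4N}\qquad\text{on }\operatorname{Re}s=\sigma.$$

Next apply (5), shifted to the half-plane $\operatorname{Re}s>-\rho_*$, with $\nu\in[\nu_*,2\nu_*]$. In the same way, for all $|\nu|\le\sigma^2$,

$$|\chi(s,\nu)|\le CM(\nu_*/\sigma^2)^N(1+|s|/\sigma)^{4N}\qquad\text{on }\operatorname{Re}s=-\rho_*/2 .$$

The function $\chi(s,\nu)\,\sigma^{4N}/(3\sigma-s)^{4N}$ is holomorphic between these lines. It is bounded there because $\chi$ is periodic in $\operatorname{Im}s$. We apply Hadamard's three lines theorem. For $|s|\le\sigma$ the left line has weight at most $4\sigma/\rho_*=4\eta/\Lambda$, while $\log(\nu_*/\sigma^2)\le C\Lambda$. It follows that $|F|\le C$ for $|z|,|t|\le1$. Cauchy's estimates give $|F_{al}|\le C$, with $C$ independent of $x_0$.

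By the second inequality in (5),

$$F(x_0,x_0^2)\ge x_0^{2N}F(1,x_0^2)\ge2^{-N}x_0^{2N}.$$

The terms with $a+2l>2N$ contribute at most $Cx_0^{2N+1}$, and $F_{00}=0$. A small enough $x_0$ now gives the lower bound. ∎

For $\nu\ge x_0^2\sigma^2$, (6) already gives $\rho(\nu)\le C\sigma\log(1+\nu/\sigma^2)$. If $\rho(x_0^2\sigma^2)\le0$, there is nothing to prove for smaller $\nu$. So we may assume that the conclusions of Lemma 5 hold, and that $\nu<\sigma^2$.

### 4.4 Counting the remaining scales

Let $m_d=\max_{a+2l=d}|F_{al}|$. For $0<u\le1$ put

$$\Phi(u)=\max_{1\le d\le2N}m_du^d\ \ge\ cu^{2N}.$$

The maximizing degree is nondecreasing in $u$, so it changes at no more than $2N-1$ points of $(0,1)$. List these points, followed by copies of $1$, as $u_1\le\dots\le u_{2N}=1$. Put $b_j=\sigma u_j$ and

$$\varepsilon(u)=\max_j\min\{u/u_j,\ u_j/u\}\ \ge u .$$

Let $\nu=\sigma^2u^2$ with $u<1$ and $\rho(\nu)>0$, and write $\varepsilon=\varepsilon(u)$. We shall prove that

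$$\rho(\nu)\le C\varepsilon\sqrt\nu=C\max_{j\le2N}\min\{b_j,\nu/b_j\}. \tag{7}$$

The right side is at most $CR_b(\nu)$, so this will complete the proof of Theorem 1(i). By Lemma 4(a), we may assume that $\varepsilon$ is smaller than any given constant.

**One degree dominates.** Let $d$ be the maximizing degree at $u$. Take another degree $d'\le2N$ with $m_{d'}\ne0$. Compare the two terms at the nearest $u_j$ above $u$ if $d'>d$, and at the nearest $u_j$ below $u$ if $d'<d$. The degree $d$ is still maximizing there, so $m_{d'}u^{d'}\le\varepsilon\Phi(u)$.

On any fixed disc $|z|\le K$, with $|t|\le1$ and $Ku\le1/2$, the terms of $F(uz,u^2t)$ of weighted degree above $2N$ total $O(u^{2N+1})=O(\varepsilon\Phi(u))$. On such a set, therefore,

$$G(z,t):=F(uz,u^2t)/\Phi(u)=P(z,t)+O(\varepsilon),\qquad P(z,t)=\sum_{0\le l\le d/2}p_lz^{d-2l}t^l, \tag{8}$$

where $\max_l|p_l|=1$. We use only discs whose radii depend on $N$ alone.

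**The dominant part has a zero of bounded size.** We claim that $P(\cdot,1)$ vanishes somewhere in $|z|\le K_0$, for a suitable $K_0=K_0(N)$. Suppose not. Factoring $P(\cdot,1)$ shows that each of its nonconstant coefficients is at most $C|P(0,1)|/K_0$ in modulus. For large $K_0$ this forces $|P(0,1)|=1$. Since $d\ge1$, at the point $z_1=\gamma^{-1/2}$ we get

$$|G(z_1,1)|\ge1-C/K_0-C\varepsilon,\qquad |G(z_1,0)|\le C/K_0+C\varepsilon .$$

On the other hand, Lemma 4(b) with $x=\sigma uz_1$ gives $|T_i(x)|\ge2\nu$ for all $i$. Hence $|G(z_1,1)|\le(3/2)^N|G(z_1,0)|$. This is a contradiction for large $K_0$ and small $\varepsilon$.

**Some zero is poorly damped.** The polynomial $P(\cdot,1)$ has at most $2N$ zeros $z_i$. Choose $K_1\in[K_0+1,K_0+4N+2]$ so that the circle $|z|=K_1$ is at distance at least $1$ from all of them. On this circle $|z-z_i|\ge(1+|z_i|)/(K_1+2)$. As $P$ has a coefficient of modulus one, it follows that $|P(z,1)|\ge c$ there.

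By (8) and Rouché's theorem, $G(\cdot,1)$ has as many zeros inside the circle as $P(\cdot,1)$, and so at least one. By Cauchy's estimate for the derivative of the error in (8), their sum is

$$\frac1{2\pi i}\oint z\frac{G_z(z,1)}{G(z,1)}\,dz=\frac1{2\pi i}\oint z\frac{P_z(z,1)}{P(z,1)}\,dz+O(\varepsilon).$$

The integral on the right vanishes, because $P(\cdot,1)$ is even or odd. So $G(\cdot,1)$ has a zero with $\operatorname{Re}z\ge-C\varepsilon$. This is a zero of $\chi(\cdot,\nu)$ with $\operatorname{Re}s\ge-C\varepsilon\sqrt\nu$, and (4) gives (7). ∎

### 4.5 Convergence of the chain

On $f(x)=\lambda x^2/2$, with $0<\lambda\le1$, a pass of Algorithm 2 is a linear map of a finite-dimensional state. Write $R=R_b(\lambda)$. We show that all its eigenvalues satisfy $|z|<e^{-c_0R}$, for a constant $c_0=c_0(N)\le1/8$. Since $R_b$ is nondecreasing, this proves Theorem 1(ii).

Suppose instead that $z=|z|e^{i\theta}$, with $|\theta|\le\pi$, is an eigenvalue with $|z|\ge e^{-c_0R}$. In particular $|z|\ge1/2$. No constant below depends on $c_0$. In this subsection put

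$$s=z-1,\qquad \zeta=1/z,\qquad \omega=\frac{\sqrt{\lambda|z|}}{16}e^{i\theta/2},\qquad \Gamma(\zeta)=\sum_{l=1}^m\frac{1-\zeta^l}{l}.$$

Take an eigenvector, multiply its odd entries $\xi_j$ by $z/\omega$, and normalize. We obtain a unit vector $(\varphi_0,\dots,\varphi_{2N-1})$ satisfying

$$(b_j+e_j)\varphi_j=\omega(\varphi_{j+1}-\varphi_{j-1}),\qquad \varphi_{-1}=\varphi_{2N}=0, \tag{9}$$

where $e_j=s$ for $j<2N-1$ and $e_{2N-1}=s+\alpha\sigma\Gamma(\zeta)$. The skew-symmetric map $\varphi\mapsto(\varphi_{j+1}-\varphi_{j-1})_j$ is invertible, because the number of entries is even. Hence

$$c\sqrt\lambda\le b_{2N-1}+|s|+\alpha\sigma|\Gamma(\zeta)|. \tag{10}$$

Taking the inner product of (9) with $\varphi$ gives, for some real $t$ with $|t|\le2$,

$$s+\delta=it\omega,\qquad \delta=\sum_{j<2N}b_j|\varphi_j|^2+\alpha\sigma\Gamma(\zeta)|\varphi_{2N-1}|^2. \tag{11}$$

**The memory term.** Let $E=\max\{1,|z|^{-m}\}$. Since $1\le m\sigma\le2$ and $R\le\sigma(1+\log(1+\lambda/\sigma^2))$, we have $E^2\le2(1+\sqrt\lambda/\sigma)$. Also $\Gamma'(w)=-\sum_{l=0}^{m-1}w^l$, so

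$$|\Gamma'(w)|\le\min\{mE,\ 2E/|1-w|\}\qquad\text{for }|w|\le\max\{1,|\zeta|\}.$$

In particular $\sigma|\Gamma(\zeta)|\le4E|s|$. Then (10) gives $c\sqrt\lambda\le\sigma+5E|s|$, and therefore $E\le C(1+m|s|)$. If $E>1$, then $m|s|\le m|\theta|+\log E$. In all cases it follows that $E\le C(1+m|\theta|)$.

On the segment from $e^{-i\theta}$ to $\zeta$ we have $|1-w|\ge c|\theta|$, so $|\Gamma'|\le Cm$ there. In the closed unit disc $|\Gamma'|\le m$. These constants do not depend on $\alpha$. We can thus fix $\alpha$ so small that

$$\alpha\sigma|\Gamma(\zeta)-\Gamma(e^{-i\theta})|\le\tfrac14\big|1-|z|\big|,\qquad \alpha\sigma|\Gamma(\zeta)|\le\tfrac14|s|. \tag{12}$$

**Dissipation.** From (11) and (12), $\frac34|s|\le\frac1{16}+\frac18\sqrt{1+|s|}$. So $|s|\le1/2$ and $|\theta|\le\pi/6$. Multiplying (11) by $e^{-i\theta/2}$ and taking real parts gives

$$1-|z|=\operatorname{Re}\delta+\tan(\theta/2)\operatorname{Im}\delta .$$

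The Fejér–Jackson inequality [3] states that $\sum_{l=1}^m\sin(l\theta)/l>0$ for $0<\theta<\pi$. Thus $\tan(\theta/2)\operatorname{Im}\Gamma(e^{-i\theta})\ge0$. Moreover,

$$\operatorname{Re}\Gamma(e^{-i\theta})=\sum_{l=1}^m\frac{1-\cos l\theta}{l}\ge c\log(1+m^2\theta^2).$$

To see this, note that the terms are nonnegative, that those with $l|\theta|\le\pi$ total at least $c\min\{1,m^2\theta^2\}$, and that summation by parts bounds the rest below by $\log(m|\theta|)-C$.

By (12), replacing $\Gamma(\zeta)$ with $\Gamma(e^{-i\theta})$ changes the expression for $1-|z|$ by at most $\frac12|1-|z||$. We conclude that $|z|\le1$ and

$$c\Big(\sum_{j<2N}b_j|\varphi_j|^2+\sigma|\varphi_{2N-1}|^2\log(1+m^2\theta^2)\Big)\le1-|z|\le c_0R\le2c_0\sqrt\lambda . \tag{13}$$

**Where the mode lives.** For small $c_0$, (13) gives $\sum b_j|\varphi_j|^2\le|\omega|$. Then (11) and (12) give $|s|\le4|\omega|$ and $|e_j|\le5|\omega|$.

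Let $l\in\{0,\dots,2N-1\}$ be the largest index with $b_l\le10|\omega|$. For $j>l$, (9) gives $5|\varphi_j|\le|\varphi_{j+1}|+|\varphi_{j-1}|$, so $|\varphi_j|\le|\varphi_{j-1}|/4$ by downward induction. For $j\le l$, it gives $|\varphi_{j-1}|\le15|\varphi_j|+|\varphi_{j+1}|$. Since $\varphi$ is a unit vector, $|\varphi_l|\ge c$.

If $l<2N-1$, equation (9) at $j=l+1$ also gives $|\varphi_{l+1}|\ge c\sqrt\lambda/b_{l+1}$. Therefore

$$\sum_{j<2N}b_j|\varphi_j|^2\ge c\,(b_l+\lambda/b_{l+1})\ge c\max_{1\le j<2N}\min\{b_j,\lambda/b_j\},$$

where the term $\lambda/b_{l+1}$ is omitted if $l=2N-1$.

It remains to account for the logarithmic term of $R$. Let $K=K(N)$ be large. If $\sqrt\lambda\le Kb_{2N-1}$, then

$$\sigma\log(1+\lambda/\sigma^2)\le\min\{\sqrt\lambda,\lambda/\sigma\}\le K\min\{b_{2N-1},\lambda/b_{2N-1}\},$$

so this term is already covered. Otherwise $l=2N-1$, so $|\varphi_{2N-1}|\ge c$, and (10) and (12) give $|s|\ge c\sqrt\lambda$. Since $1-|z|\le2c_0\sqrt\lambda$, we get $|\theta|\ge c\sqrt\lambda$ for small $c_0$. The second term in (13) is then at least $c\sigma\log(1+\lambda/\sigma^2)$.

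In both cases the left side of (13) is at least $cR$. This is a contradiction when $c_0$ is small. ∎

### 4.6 Extension to smooth convex minimization

We prove Theorem 2 by an energy estimate combined with two cross terms, a device familiar from the study of damped oscillators. Take $x^\star=0$ and $f^\star=0$. Smoothness and convexity give, for every $x$,

$$f(x^{k+1})\le f(x)+\langle g^k,y^k-x\rangle-\tfrac12\|g^k\|^2. \tag{14}$$

Put $x=x^k$ and expand $\|u^{k+1}\|^2+\|v^{k+1}\|^2$. The terms containing $g^k$ cancel, which leaves

$$E_{k+1}\le E_k-\tfrac14\big(b_1\|u^k\|^2+b_2\|v^k\|^2\big). \tag{15}$$

We shall not use $u^0=v^0=0$, so we may take $j=0$. By (15), inequality (1) holds at every $x^k$. Fix $T$, and let $F$, $U$, $V$ be the sums of $f(x^k)$, $\|u^k\|^2$, $\|v^k\|^2$ over $0\le k\le T$. Then

$$b_1U+b_2V\le4E_0,\qquad \sum_{k\le T}\|x^k\|^2\le2F/\mu,\qquad |\langle u^k,x^k\rangle|+|\langle v^k,x^k\rangle|\le CE_0/\sqrt\mu .$$

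Fix $i\in\{1,2\}$ and put $Q=E_0/\min\{b_i,\mu/b_i\}$. Each of $E_0$, $E_0/\sqrt\mu$, $E_0/b_i$ and $b_iE_0/\mu$ is at most $Q$. Let $w=u$ if $i=1$, and $w=v$ if $i=2$. In both cases $V\le4Q$ and $\sum_{k\le T}\|w^k\|^2\le4E_0/b_i\le4Q$.

Putting $x=0$ in (14) gives $f(x^{k+1})\le\langle g^k,x^{k+1}\rangle+\frac12\|g^k\|^2$. Since $g^k=\beta_iw^k-w^{k+1}$,

$$\langle g^k,x^{k+1}\rangle=\langle w^k,x^k\rangle-\langle w^{k+1},x^{k+1}\rangle+\langle w^k,x^{k+1}-x^k\rangle-b_i\langle w^k,x^{k+1}\rangle .$$

We have $x^{k+1}-x^k=(u^{k+1}+v^{k+1})/2$ and $\sum_{k<T}\|g^k\|^2\le4V$. Summing over $k<T$ and using the Cauchy–Schwarz inequality gives

$$F\le C\big(Q+\sqrt{QU}+\sqrt{QF}\big). \tag{16}$$

If $i=1$, then $U\le4Q$. If $i=2$, we use the difference $d^k=u^k-v^k$, whose update does not involve the gradient:

$$\langle x^{k+1},d^{k+1}\rangle-\langle x^k,d^k\rangle=\tfrac12\big(\|u^{k+1}\|^2-\|v^{k+1}\|^2\big)-\langle x^k,b_1u^k-b_2v^k\rangle .$$

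Summing, and using $b_1^2U+b_2^2V\le4b_2E_0$, gives $U\le C(Q+\sqrt{QF})$.

In either case (16) yields $F+U+V\le CQ$. Choosing the better $i$, we get $(T+1)E_T\le\sum_{k\le T}E_k\le CE_0/\tau$. So the energy halves every $\lceil2C/\tau\rceil$ steps, which proves Theorem 2. ∎

Inequality (14) also holds for composite objectives when $g^k$ is the generalized gradient of a proximal step [2, Lemma 2.3]. Theorem 2 therefore holds for the proximal and projected versions of Algorithm 1 as well.

## 5 Examples

### 5.1 Several prescribed condition numbers

Suppose that $f$ has global parameter $\mu_1$ and a larger parameter $\mu_2$ on a sublevel set. This is the situation in which [9] points out that one momentum cannot be right throughout. By Theorem 2, Algorithm 1 with $b_i=\sqrt{\mu_i}$ converges at rate $c\sqrt{\mu_1}$ from the start. It converges at rate $c\sqrt{\mu_2}$ once $E_k$ falls below that level, without having to detect the change. No scheme with constant coefficients can guarantee the same for three well separated parameters.

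**Corollary 6.** *Given any $2N$ values of $\mu$ in $(0,1]$, some scheme of period $N$ has loss at most $C$ at each of them. If a scheme of period $N$ has loss at most $K\ge2$ at $2N+1$ values in $(0,1/2]$, then two of these values are within a factor $CK^4\log^2K$ of each other.*

*Proof.* For the first claim, take $b_j=\sqrt{\mu_j}$ in Theorem 1(ii). For the second, put $t=\sqrt\mu$ and $\psi(x)=x^{-1}\log(1+x^2)$. Then

$$R_b(\mu)/\sqrt\mu=\max_{j<2N}\min\{b_j/t,\ t/b_j\}+\psi(t/b_{2N}). \tag{17}$$

By Theorem 1(i), loss at most $K$ requires one of these $2N$ terms to be at least $c/K$. For $j<2N$ this confines $t$ to an interval whose endpoints have ratio at most $CK^2$. For the last term the ratio is at most $CK^2\log K$. Two of the $2N+1$ values must share an interval. ∎

### 5.2 An unknown condition number

Let $K_N(\kappa)$ be the infimum, over schemes of period $N$, of the worst loss on $1/\kappa\le\mu\le1/2$.

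**Corollary 7.** *For $\kappa\ge4$,*

$$K_N(\kappa)\asymp\kappa^{1/(8N)}(\log\kappa)^{-1/(4N)} .$$

*Proof.* If the worst loss is at most $K\ge2$, the $2N$ intervals above cover $[\kappa^{-1/2},2^{-1/2}]$. Hence $K^{4N}\log K\ge c\sqrt\kappa$. This gives the lower bound for large $\kappa$. For bounded $\kappa$ it follows from $r(\mu)\le C\sqrt\mu$.

Conversely, for $K\ge3$ take $b_j=K^{-2(2N-j)}/(K\log K)$. Since $\psi\ge c/K$ on $[1/K,K\log K]$, the expression (17) is at least $c/K$ for $K^{-4N}/\log K\le t\le1$. Choose $K$ of the stated order with $K^{4N}\log K\ge\sqrt\kappa$, and apply Theorem 1(ii). ∎

Gradient descent loses a factor of order $\kappa^{1/2}$ on this range. By (3), Nesterov's scheme with the best constant momentum, $b\asymp\kappa^{-1/3}$, loses $\kappa^{1/6}$. Algorithm 1 with $b_1=\kappa^{-3/8}$ and $b_2=\kappa^{-1/8}$ loses $\kappa^{1/8}$, on all smooth strongly convex functions. No number of further momentum vectors can lower that exponent. Period two lowers it to $1/16$ on quadratics. This is a further instance of the known advantage of periodic over time-invariant feedback [4].

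### 5.3 Nonlinear rules and restarting

Theorem 1(i) also limits smooth nonlinear rules. Replace the sums in (2) by functions of the past gradients that vanish at the origin and are differentiable there, with $N$-periodic derivatives. On $\lambda x^2/2$, the derivative of $x^k$ with respect to $y^0$ at $y^0=0$ is the iterate of the linearized rule, which is a scheme of period $N$. So a bound $|x^k|\le C_\lambda e^{-rk}|y^0|$, valid for all $k$ and all small $y^0$, passes to that scheme.

A rule of this kind that loses less than a power of $\kappa$ must therefore give up either the bounded period or the differentiability. Running through a grid of restart intervals gives up the first, and loses only logarithmic factors [10]. The tests of [9], which do not depend on the scale of the error, give up the second.

## 6 Summary

We have determined, up to constants depending on the period, how the linear rate of a periodic scheme can depend on the condition number. A scheme of period $N$ can serve $2N$ condition numbers and no more, and its loss over a whole range follows from this count. For constant coefficients, two momentum vectors already give the best exponent, and they do so for all smooth strongly convex functions.

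We have not tracked the dependence of the constants on $N$. For $N\ge2$, and for the logarithmic term of the profile, we have proved attainment only on quadratics. Whether $2N$ condition numbers can be served globally on all smooth strongly convex functions when $N\ge2$ remains open.
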